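# Subset Selection under Order-Preserving Noise: Tight Bounds for Weakly Submodular Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing $k$ of $n$ items to maximize a monotone objective often has to be done from noisy evaluations. The PONSS algorithm keeps a constant approximation ratio under constant multiplicative noise $\epsilon$, even without submodularity, if the better of two subsets wins a noisy comparison by a fixed probability margin. This paper determines what is possible without a margin. We assume that the submodularity ratio is at least $\gamma\in(0,1)$ on all subsets, that any subset can be evaluated, and that $1/k\le\epsilon\le1/2$. The hardness results take $n$ to be at least a sufficiently large polynomial in $k$.

We first show that the comparison assumption of PONSS with margin zero permits no ratio better than $O(1/(\epsilon k))$ in polynomial time. We then study noise whose mean never reverses the order of two subsets, such as rounding. For $1\le t\le\epsilon k$, the best ratio attainable with $n^{\Theta(t)}$ evaluations is, up to absolute constants,
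$$\gamma\left(\frac{t}{\epsilon k}\right)^{1-\gamma}.$$
The hardness holds even for black-box sparse regression with floating-point truncation. For constant $\epsilon$, Pareto optimization started from the full set attains this order, while the greedy algorithm, POSS and PONSS do not. We also give matching bounds for additive noise and fixed $\gamma$, where the exponent is $1/\gamma-1$.

## 1 Introduction

In subset selection, at most $k$ of $n$ items are chosen to maximize a monotone function $f$. Influence maximization and sparse regression are standard examples, and the objective of the latter need not be submodular. With exact evaluations, the greedy algorithm has approximation ratio $1-e^{-\gamma}$, where $\gamma$ is the submodularity ratio [5], and this is optimal for polynomially many evaluations [6]. The Pareto optimization method POSS has the same guarantee [13].

Under multiplicative noise $1\pm\epsilon$ with $\epsilon\ge1/k$, both guarantees fall to order $\gamma/(\epsilon k)$ [8, 12]. Qian, Shi, Yu, Tang and Zhou [12] proposed a way out that allows the noise to be biased. They assumed that the better of two subsets receives the larger noisy value with probability at least $1/2+\delta$, where $\delta\in[0,1/2)$. Their algorithm PONSS then reaches the ratio $\frac{1-\epsilon}{1+\epsilon}(1-e^{-\gamma})$, which a recent survey [17] lists as the guarantee for noisy subset selection.

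However, their bound on the success probability is vacuous at $\delta=0$, and $\delta=0$ is what their Claim 1 establishes for i.i.d. noise. A zero margin is natural. An evaluator that reports three significant digits never ranks a worse subset above a better one, yet it cannot distinguish nearby values at all. Is it enough that the noise does not favor the wrong subset?

Other work on noise concentrates on submodular objectives. Random noise can be averaged out, by re-evaluation [14] or over neighboring subsets [2, 7, 9], whereas adversarial noise of constant size excludes constant ratios [7, 8]. Optimization from comparisons has also been studied [4, 16], but those comparisons detect arbitrarily small differences. We know of no earlier tight bound for non-submodular objectives under noise without a margin.

Our main results are as follows.

- First, the assumption of PONSS with $\delta=0$, or with superpolynomially small $\delta$, limits every polynomial-time algorithm to the ratio $O(1/(\epsilon k))$ (**Theorem 1**). We therefore turn to *order-preserving* noise, whose mean never ranks a worse subset higher. The greedy algorithm, POSS and PONSS remain at $O(1/(\epsilon k))$ under it (**Proposition 1**).

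- Second, order-preserving noise admits polynomially better ratios. POSS started from the full set, without its size limit, achieves $\Omega(\gamma k^{\gamma-1})$ (**Theorem 2**). A staged algorithm achieves $\Omega(\gamma(t/(\epsilon k))^{1-\gamma})$ with $n^{O(t)}$ evaluations, and has an additive counterpart (**Theorems 3, 4**).

- Third, the bounds of the staged algorithm are optimal (**Theorems 5, 6**). For fixed $\gamma<1$, a constant ratio for black-box sparse regression from a fixed number of significant digits requires $n^{\Omega(k)}$ evaluations, as exhaustive search does.

The table summarizes the case of polynomially many evaluations, for fixed $\gamma<1$, $1/k\le\epsilon\le1/2$, and $n$ a sufficiently large polynomial in $k$.

| Assumption on the multiplicative noise | Best ratio | Attained by |
|---|---|---|
| Margin $\delta\ge1/\mathrm{poly}(n)$ | $\Theta(1)$ | greedy with majority votes (standard) |
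| Margin $\delta=0$ | $\Theta((\epsilon k)^{-1})$ | greedy [12] |
| Order-preserving | $\Theta((\epsilon k)^{\gamma-1})$ | the staged algorithm |

Section 2 defines the problem, and Section 3 treats the existing algorithms. Sections 4 and 5 analyze the new algorithms, Section 6 proves optimality, and Section 7 concludes. Proofs missing from these sections appear in the supplementary material.

## 2 Noisy Subset Selection

Let $V$ be a set of $n\ge2$ items, and let $f:2^V\to\mathbb R$ be monotone with $f(\emptyset)=0$. Write $OPT=\max_{|X|\le k}f(X)$, and assume $OPT>0$.

**Definition 1** (Weak Submodularity [5]). *For $\gamma\in(0,1]$, $f$ is $\gamma$-weakly submodular if, for all disjoint $A,B\subseteq V$,*
$$\sum_{v\in B}\big(f(A\cup\{v\})-f(A)\big)\ge\gamma\big(f(A\cup B)-f(A)\big).\tag{1}$$

The parameter $\gamma_{\min}$ of [12] requires Eq. (1) only for $|A|<k$ and $|B|\le k$. Proposition 1 shows that this local version is insufficient here.

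Each evaluation of $X$ returns an independent sample of a random variable $F(X)$, which may be deterministic. The noise satisfies
$$|F(X)-f(X)|\le\eta(f(X)),\tag{2}$$
where $\eta(y)=\epsilon y$ with $0<\epsilon\le1/2$ for *multiplicative* noise, and $\eta(y)=\epsilon$ for *additive* noise. Algorithms may be adaptive and randomized. They see $f$ only through $F$, may evaluate any subset, and output at most $k$ items.

The assumption of PONSS is
$$f(X)>f(Y)\ \Longrightarrow\ \Pr(F(X)>F(Y))\ge1/2+\delta.\tag{3}$$

**Definition 2** (Order-Preserving Noise). *Let $\mu(X)=\mathbb E[F(X)]$. The noise is order-preserving if*
$$f(X)>f(Y)\ \Longrightarrow\ \mu(X)\ge\mu(Y).\tag{4}$$

This covers unbiased noise, i.i.d. noise, rounding, and any unknown nondecreasing distortion followed by zero-mean noise, subject to Eq. (2).

## 3 The Greedy, POSS and PONSS Algorithms

If $\delta>0$, a majority vote over $O(\delta^{-2}\log n)$ comparisons orders two subsets of different value correctly with high probability. For $\delta\ge1/\mathrm{poly}(n)$, the noise-free greedy algorithm can thus be simulated in polynomial time. We show that a margin of this size is necessary.

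All our hardness proofs hide a random good subset, as in [8, 11]. Throughout, $t$ is a positive integer.

**Lemma 1.** *Let $L\ge k$ and $n\ge(kL)^2$. Let $F_0$ and $F_O$, for all $k$-subsets $O$, be deterministic set functions with $F_O(X)=F_0(X)$ whenever $|X\cap O|\le t$ or $|X|>L$. For every algorithm using at most $n^{t/2}$ evaluations, there is an $O$ such that its output on $F_O$ is disjoint from $O$ with probability at least $1-2/\sqrt n$.*

*Proof.* Fix the random bits, run the algorithm on $F_0$ for at most $n^{t/2}$ evaluations, and draw $O$ uniformly. A fixed set of size at most $L$ contains more than $t$ items of $O$ with probability at most $(kL/n)^{t+1}\le n^{-(t+1)/2}$. Hence the run on $F_O$ is identical, except with probability $n^{-1/2}$. The output on $F_0$ meets $O$ with probability at most $k^2/n\le n^{-1/2}$. Averaging over the random bits gives the required $O$. $\square$

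**Theorem 1.** *Let $n\ge k^6$ and $0\le\delta\le1/(8k^4)$. For every algorithm using at most $Q\le n^{t/2}$ evaluations, there are a submodular $f$ and multiplicative noise satisfying Eq. (3) such that, with probability at least $1-2/\sqrt n-4\delta k^2Q$, the output $X$ has*
$$f(X)\le\frac{11t}{\epsilon k}\cdot OPT.$$

For $\epsilon k\ge1$, the greedy algorithm achieves $\Omega(\gamma/(\epsilon k))$ under arbitrary multiplicative noise [12, Theorem 1]. Eq. (3) with $\delta=0$ therefore does not improve the attainable order. The reason is that "wins with probability one half" is not transitive, as with intransitive dice [15]. A chain of such ties can conceal an adversarial error.

Order-preserving noise has no such chains, but the existing algorithms cannot exploit this. None of them uses the value of a subset with $2k$ or more items.

**Proposition 1.** *Let $t\le k$ and $n\ge4k^4$. For every algorithm using at most $n^{t/2}$ evaluations, there are an $f$ with $\gamma_{\min}=1$ and order-preserving multiplicative noise such that $f(X)\le\frac{t}{\epsilon k}\cdot OPT$ with probability at least $1-2/\sqrt n$. If the algorithm evaluates only subsets of size less than $2k$, then $f$ can be taken submodular.*

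## 4 The Top-Down POSS Algorithm

A coarse evaluator may not react when a good item is added. It can still reveal that a smaller subset scores no worse than a larger one. This suggests starting from $V$ and shrinking it. Related ideas are the minimization of positive examples in query learning [1] and local search for hitting sets [10].

Let $\hat F(X)$ be the average of $64n^3$ evaluations of $X$, computed once and stored. For deterministic noise, one evaluation suffices. We may imagine all $2^n$ averages drawn in advance. They always satisfy Eq. (2). By Hoeffding's inequality and a union bound, with probability at least $1-2^{n+1}e^{-2n}\ge1-2^{-n}$,
$$|\hat F(X)-\mu(X)|\le\frac{\eta(f(X))}{4n}\quad\text{for all }X.\tag{5}$$
In Sections 4 and 5, $f$ is $\gamma$-weakly submodular and the noise is order-preserving. The lemmas assume Eq. (5).

As in POSS, write $X\succeq Y$ if $\hat F(X)\ge\hat F(Y)$ and $|X|\le|Y|$. Write $X\succ Y$ if, in addition, one of these inequalities is strict. Algorithm 1 is POSS applied to $\hat F$, with a different initial solution and no size limit.

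---
**Algorithm 1** Top-Down POSS

**Input**: $V$, $F$, a budget $k$, and the number $T$ of iterations
**Process**:
1. Set $P=\{V\}$, and perform steps 2–3 a total of $T$ times.
2. Draw $X$ uniformly from $P$. Obtain $Y$ by changing the membership of each item independently with probability $1/n$.
3. Unless some $Z\in P$ has $Z\succ Y$, delete all $Z$ with $Y\succeq Z$ from $P$ and insert $Y$.
4. Among members of $P$ of size at most $k$, return one maximizing $\hat F$ (or $\emptyset$ if there is none).
---

The analysis uses a threshold that drops slightly as the subset shrinks, which absorbs the sampling error.

**Definition 3** (Passing). *A subset $X$ passes the target $\tau>0$ if*
$$\hat F(X)\ge\tau-\eta(\tau)-\frac{n-|X|}{2n}\,\eta(\tau).$$

**Lemma 2.**
- *(a) If $f(X)\ge\tau$, then $X$ passes $\tau$.*
- *(b) If $X$ passes $\tau$, then $f(X)\ge\tau-3\eta(\tau)$. Under multiplicative noise, every $Y$ with $\hat F(Y)\ge\hat F(X)$ also has $f(Y)\ge\tau/6$.*
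- *(c) If $X$ passes $\tau$, $|Y|<|X|$ and $f(Y)>\min\{f(X),\tau\}$, then $Y$ passes $\tau$.*

*Proof.* Part (a) follows from Eq. (2), since $y-\eta(y)$ is increasing.

For (b), passing gives $\hat F(X)\ge\tau-\frac32\eta(\tau)$. If $f(X)<\tau$, then $f(X)\ge\hat F(X)-\eta(\tau)$, which proves the first claim. Under multiplicative noise, $\frac32f(Y)\ge\hat F(Y)\ge\tau/4$.

For (c), by (a) we may assume $f(Y)<\tau$, and hence $f(X)<f(Y)<\tau$. Eqs. (4) and (5) give $\hat F(Y)\ge\hat F(X)-\eta(\tau)/(2n)$. The threshold for $Y$ is lower than that for $X$ by at least this amount. $\square$

The next lemma shows that a large subset can be shrunk by deleting $2t$ items and adding at most $t$. Its deletion estimate is essentially the one used for weakly submodular functions in [3].

**Lemma 3.** *Let $t\le k$, $0<\tau\le OPT/2$, $S\subseteq X$ and $m=|X\setminus S|\ge2t$. Suppose that*
$$\left(\frac{3t}{m}\right)^{\gamma}\big(\tau-f(S)\big)\le d,\qquad\text{where } d=\frac{\gamma t}{4k}\cdot OPT.\tag{6}$$
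*Then there is a $Y\supseteq S$ with $|Y|<|X|$, $|X\triangle Y|\le3t$ and $f(Y)>\min\{f(X),\tau\}+d/5$.*

*Proof.* Let $y=\min\{f(X),\tau\}$. Rebuild $X$ from $S$ one item at a time. When $i$ items are missing, Eq. (1) provides one that closes at least a $\gamma/i$ fraction of the remaining gap to $f(X)$. Stop at a set $Z$ with $2t$ items missing. Then $f(Z)\ge(1-c)f(X)+cf(S)$, where
$$c=\prod_{i=2t+1}^m\left(1-\frac\gamma i\right)\le\left(\frac{2t+1}{m+1}\right)^\gamma\le\left(\frac{3t}m\right)^\gamma.$$
Since $0\le c\le1$, Eq. (6) implies
$$f(Z)\ge y-c\big(\tau-f(S)\big)\ge y-d.\tag{7}$$

Applying Eq. (1) to the missing items of an optimal subset shows that some item always closes at least a $\gamma/k$ fraction of the gap to $OPT$. Adding at most $t$ items to $Z$ thus gives a set $Y$ with $f(Y)\ge(1-h)f(Z)+h\cdot OPT$, where
$$h=1-(1-\gamma/k)^t\ge1-e^{-\gamma t/k}>0.6\,\gamma t/k.$$
As $y\le OPT/2$, we obtain $f(Y)\ge y-d+h(OPT-y)>y-d+1.2d$. $\square$

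**Theorem 2.** *Consider a $\gamma$-weakly submodular $f$ under order-preserving multiplicative noise. On the event (5), for every $1\le t\le k/2$, top-down POSS needs at most $e(n+1)n^{3t+1}$ iterations in expectation until its output $X$ satisfies, from then on,*
$$f(X)\ge\frac\gamma{72}\left(\frac tk\right)^{1-\gamma}\cdot OPT.$$

*Proof.* Let $\tau=\frac\gamma{12}(t/k)^{1-\gamma}OPT$, and let $J$ be the smallest size of a member of $P$ that passes $\tau$. Initially $J=n$ by Lemma 2(a). If $Y\succeq X$ and $X$ passes, then so does $Y$. Hence $J$ never increases.

Suppose $J>k$, and let $X\in P$ be a passing set of size $J$. Eq. (6) holds with $S=\emptyset$, because $(3t/J)^\gamma\tau\le3(t/k)^\gamma\tau=d$. Lemmas 3 and 2(c) give a smaller passing set $Y$ that differs from $X$ in at most $3t$ items.

The archive holds at most one set of each size. One iteration therefore generates $Y$ with probability at least
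$$\frac1{n+1}\cdot n^{-3t}\left(1-\frac1n\right)^{n-1}\ge\frac1{e(n+1)n^{3t}}.$$
After that iteration, $P$ contains $Y$ or a set dominating it, so $J$ has decreased. At most $n$ decreases are needed to reach $J\le k$. From then on, the output has value at least $\tau/6$ by Lemma 2(b). $\square$

Algorithm 1 needs no knowledge of $\gamma$, $\epsilon$ or $t$. Because of the surplus $d/5$ in Lemma 3, Theorems 2–4 use Eq. (4) only for pairs whose values differ by more than $\gamma t\cdot OPT/(20k)$. The order of closer pairs may be reversed arbitrarily.

A stronger notion of approximate submodularity removes the dependence on $k$. Call $f$ *$\gamma$-weakly DR* if $f(A\cup\{v\})-f(A)\ge\gamma(f(B\cup\{v\})-f(B))$ for all $A\subseteq B$ and $v\notin B$.

**Proposition 2.** *If $f$ is $\gamma$-weakly DR and $k\ge2$, then Theorem 2 with $t=1$ holds with the bound $f(X)\ge\frac{\gamma^2}{48}\cdot OPT$.*

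Without noise, the two notions have the same optimal ratio $1-e^{-\gamma}$ [6]. Proposition 2 and Theorem 5 show that rounding separates them by a polynomial factor.

## 5 The Staged Algorithm

Theorem 2 does not improve as $\epsilon$ decreases. By Eq. (6), however, the cost of a deletion depends only on the distance from $f(S)$ to the target. Algorithm 2 keeps this distance small by raising the target gradually and freezing the items found earlier.

---
**Algorithm 2** Staged Shrinking

**Input**: $V$, $F$, $\epsilon$, a step $\sigma>0$, the number $\ell$ of stages, and $t$
**Process**:
1. Set $S_0=\emptyset$, and perform steps 2–4 for $j=1,\dots,\ell$.
2. Set $X=V$.
3. While some $Y\supseteq S_{j-1}$ with $|Y|<|X|$ and $|X\triangle Y|\le3t$ passes $j\sigma$, replace $X$ by $Y$.
4. Set $S_j=X$.
5. Return $S_1\subseteq\dots\subseteq S_\ell$.
---

Each stage makes at most $n$ replacements, and so examines at most $(n+1)^{3t+1}$ subsets.

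**Lemma 4.** *Let $t\le k$, and let $M\ge2t$ satisfy*
$$16\sigma\left(\frac{3t}M\right)^\gamma\le\frac{\gamma t}k\cdot OPT.\tag{8}$$
*For every $1\le j\le\ell$ with $j\sigma\le OPT/2$ and $\eta(j\sigma)\le\sigma$, the set $S_j$ passes $j\sigma$, and $|S_j|\le jM$.*

*Proof.* We use induction on $j$, noting that the conditions on $j$ also hold for smaller indices. The set $V$ passes $j\sigma$, and so does every replacement. Hence $S_j$ passes.

Next, $j\sigma-f(S_{j-1})\le4\sigma$. This is immediate for $j=1$, and follows from induction and Lemma 2(b) otherwise. If $|S_j\setminus S_{j-1}|>M$, then Eq. (8) implies Eq. (6) for $X=S_j$, $S=S_{j-1}$ and $\tau=j\sigma$. Lemmas 3 and 2(c) would then provide another replacement, a contradiction. $\square$

**Theorem 3.** *Consider a $\gamma$-weakly submodular $f$ under order-preserving multiplicative noise, and let $1\le t\le\epsilon k$. Given $\epsilon$ and $\gamma$, an algorithm using $n^{O(t)}\log(2/\gamma)$ evaluations and operations finds, with probability at least $1-2^{-n}$, a subset $X$ with $|X|\le k$ and*
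$$f(X)\ge\frac\gamma{1152}\left(\frac t{\epsilon k}\right)^{1-\gamma}\cdot OPT.$$

*Proof.* Let $\ell=\lfloor1/(2\epsilon)\rfloor$, so that $1/(4\epsilon)\le\ell\le k$, and let $w=\max_v\hat F(\{v\})$. For each integer $i$ with $|i|\le\log_2(144k/\gamma)$, run Algorithm 2 with $\sigma=2^iw/\ell$. Among the resulting sets $S_\ell$ of size at most $k$, output one maximizing $\hat F$, or $\emptyset$ if there is none.

For the analysis, assume Eq. (5) and put
$$\tau^*=\frac\gamma{96}\left(\frac t{\epsilon k}\right)^{1-\gamma}\cdot OPT.$$
Eqs. (1) and (2) give $\gamma\,OPT/(2k)\le w\le\frac32OPT$. Since $2/k\le t/(\epsilon k)\le1$, we have $\gamma/(72k)\le\tau^*/w\le k/48$. One run therefore has $\tau^*/2<\ell\sigma\le\tau^*$.

Apply Lemma 4 to this run with $M=2\epsilon k\ge2t$. Eq. (8) holds because
$$16\sigma\left(\frac{3t}{2\epsilon k}\right)^\gamma\le16\cdot4\epsilon\tau^*\cdot\frac32\left(\frac t{\epsilon k}\right)^\gamma=\frac{\gamma t}k\cdot OPT.$$
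Also, $\ell\sigma\le OPT/2$ and $\eta(\ell\sigma)=\epsilon\ell\sigma\le\sigma$. Thus $S_\ell$ passes $\ell\sigma$ and has size at most $\ell M\le k$. By Lemma 2(b), the output has value at least $\ell\sigma/6\ge\tau^*/12$. $\square$

Under additive noise, the relevant quantity is the noise measured in units of $OPT/k$.

**Theorem 4.** *Consider a $\gamma$-weakly submodular $f$ under order-preserving additive noise. Let $\Delta=\epsilon k/OPT$, and suppose $1\le t\le\Delta\le k/8$. Given $\epsilon$, an algorithm using $n^{O(t)}$ evaluations and operations finds a subset $X$ with $|X|\le k$ and*
$$\mathbb E[f(X)]\ge\frac\gamma8\left(\frac\gamma{64}\right)^{1/\gamma}\left(\frac t\Delta\right)^{1/\gamma-1}\cdot OPT.$$

## 6 Optimality

We now show that Theorems 3 and 4 cannot be improved in order. Under rounding, a good item can be recognized only near a rounding boundary. Weak submodularity allows poor items to have a small marginal gain on average, yet exactly the gain of a good item just below every boundary. The following staircase does this.

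Take integers $N\ge0$, $q\ge1$ and $t\le\Delta\le m$ with $\Delta\ge t^{1-\gamma}m^\gamma$. Put
$$\rho(j)=\min\{j,\ \Delta(j/m)^\gamma\},\qquad b_i=N\Delta+im,$$
and define $g$ on the nonnegative integers by
$$g(b)=\begin{cases}b,&b\le b_0,\\(N+i)\Delta-\rho(b_i-b),&b_{i-1}\le b\le b_i,\ 1\le i\le q,\\(N+q)\Delta,&b\ge b_q.\end{cases}$$
The cases agree at their endpoints, because $\rho(0)=0$ and $\rho(m)=\Delta$.

**Lemma 5.**
- *(a) For every $W\subseteq V$, the function $X\mapsto g(|X\cap W|)$ is monotone and $\gamma$-weakly submodular.*
- *(b) $g(b)\le N\Delta+b\Delta/m$.*
- *(c) For integers $0\le a\le t$, $b\ge0$ and $0\le i\le q$, we have $g(b)+a\ge(N+i)\Delta$ if and only if $a+b\ge b_i$.*

*Proof.* The function $\rho$ is concave and strictly increasing, and $\rho(j)=j$ for $j\le t$. Hence $g$ has increments in $[0,1]$, is strictly increasing up to $b_q$, and is convex on each $[b_{i-1},b_i]$. Comparing $g$ with its chords gives
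$$g(b')-g(b_i)\le(b'-b_i)\Delta/m\quad\text{for }b'\ge b_i.\tag{9}$$
Taking $i=0$ proves (b).

For (a), it suffices to show that $g(b+1)-g(b)$ is at least $\gamma$ times the average slope of $g$ on $[b,b']$, for every $b'>b$. This is clear for $b<b_0$ and for $b\ge b_q$. Otherwise, write $b=b_i-j$ with $1\le i\le q$ and $1\le j\le m$. By convexity, Eq. (9) and $\Delta/m\le\rho(j)/j$, the average slope is at most $\rho(j)/j$. Since $\rho(j)/j^\gamma$ is nondecreasing,
$$\rho(j-1)\le(1-1/j)^\gamma\rho(j)\le(1-\gamma/j)\rho(j).$$
Therefore $g(b+1)-g(b)=\rho(j)-\rho(j-1)\ge\gamma\rho(j)/j$, as required.

For (c) with $i\ge1$, we have $g(b_i-a)+a=(N+i)\Delta$, and the claim follows from the monotonicity properties of $g$. For $i=0$, either $g(b)=b$ or both inequalities hold. $\square$

To transfer the construction to sparse regression, we use the next lemma. Here $R^2_{z,X}$ is the squared multiple correlation of a response $z$ with the variables in $X$.

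**Lemma 6.** *Partition $V$ into $V_1,V_2$. Let $g_1,g_2$ be nondecreasing, with $g_1(0)=g_2(0)=0$ and $g_1(|V_1|)+g_2(|V_2|)\le1$. For every $\xi>0$, there is a sparse regression instance such that, for all $X$,*
$$\big|R^2_{z,X}-g_1(|X\cap V_1|)-g_2(|X\cap V_2|)\big|\le\xi.$$

Let $p=\lceil\log_2(1/\epsilon)\rceil$, and let $\mathrm{fl}(y)$ be $y$ truncated to its $p+1$ leading binary digits. That is, $y\in[2^s,2^{s+1})$ is rounded down to a multiple of $2^{s-p}$, and $\mathrm{fl}(0)=0$. Then $F=\mathrm{fl}(f)$ is order-preserving multiplicative noise.

**Theorem 5.** *Let $0<\gamma<1$, $1\le t\le\epsilon k$ and $n\ge81k^6/\gamma^2$. For every algorithm using at most $n^{t/2}$ evaluations of $F=\mathrm{fl}(f)$, there is a $\gamma$-weakly submodular sparse regression objective $f(X)=R^2_{z,X}$ such that, with probability at least $1-2/\sqrt n$, the output $X$ has*
$$f(X)\le25\gamma\left(\frac t{\epsilon k}\right)^{1-\gamma}\cdot OPT.$$

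*Proof.* Let $K$ be the power of two in $(k/\gamma,2k/\gamma]$. Use the staircase with
$$m=\lceil\epsilon k\rceil,\qquad\Delta=\lceil t^{1-\gamma}m^\gamma\rceil,\qquad N=2^p,\qquad q=NK-N.$$
Then $t\le\Delta\le m\le2\epsilon k$, $N<2/\epsilon$ and $\Delta\le4t^{1-\gamma}(\epsilon k)^\gamma$. Let $h(a)=a$ for $a\le t$, and $h(a)=t+(a-t)/\gamma$ for $a>t$. For each $k$-subset $O$, define
$$f_O(X)=\frac{g(|X\setminus O|)+h(|X\cap O|)}\Delta.$$
The increments of $h$ lie in $[1,1/\gamma]$, so its term satisfies Eq. (1). By Lemma 5(a), $f_O$ is monotone and $\gamma$-weakly submodular.

We verify the condition of Lemma 1 with $F_O=\mathrm{fl}(f_O)$ and $F_0(X)=\mathrm{fl}(g(|X|)/\Delta)$. All values of $f_O$ are below $NK+K$, and $\mathrm{fl}$ is constant on $[NK,NK+K)$. The rounding boundaries from $N$ onward are integers. Hence, for $N\le y<NK+K$, the value $\mathrm{fl}(y)$ is determined by which of the inequalities $y\ge N+i$, $0\le i\le q$, hold. There are three cases.

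- If $|X\cap O|\le t$ and $|X|\le b_0$, then $f_O(X)=|X|/\Delta=g(|X|)/\Delta$.
- If $|X\cap O|\le t$ and $|X|>b_0$, then by Lemma 5(c), both $f_O(X)$ and $g(|X|)/\Delta$ are at least $N+i$ exactly when $|X|\ge b_i$.
- If $|X|\ge b_q+k$, then both values are rounded to $NK$.

In each case $F_O(X)=F_0(X)$. Since $b_q+k\le NKm+k\le9k^2/\gamma$, Lemma 1 applies with $L=9k^2/\gamma$.

By Lemma 5(b),
$$g(k)\le N\Delta+\frac{k\Delta}m\le\frac{3\Delta}\epsilon\le12k\left(\frac t{\epsilon k}\right)^{1-\gamma}.$$
On the other hand, $h(k)\ge k/(2\gamma)$, because $t\le k/2$. Every feasible $X$ disjoint from $O$ thus satisfies
$$f_O(X)\le24\gamma\left(\frac t{\epsilon k}\right)^{1-\gamma}f_O(O).\tag{10}$$

It remains to obtain a regression objective. Add $\kappa|X|$ to $f_O(X)$, for a sufficiently small $\kappa>0$. The value of each nonempty set then lies in the interior of its original rounding cell. Eq. (1) now holds with slack at least $(1-\gamma)\kappa$ for nonempty $B$.

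Scale by a power of two, independent of $O$, so that all values are at most 1. This scaling commutes with $\mathrm{fl}$. Now apply Lemma 6 with $V_1=V\setminus O$ and $V_2=O$. There are finitely many subsets, and $R^2_{z,\emptyset}=0$ exactly. For sufficiently small $\kappa$ and then $\xi$, the regression objective therefore satisfies Eq. (1), has the same rounded values as the scaled $f_O$, and satisfies Eq. (10) with 25 in place of 24. Lemma 1 completes the proof. $\square$

Theorems 3 and 5 match up to absolute constants, both in the ratio and in the exponent of the number of evaluations. For fixed $\gamma<1$, a constant ratio in polynomial time therefore requires $\log_2k-O(1)$ significant bits. For constant $\epsilon$, top-down POSS has the optimal order for all $1\le t\le\epsilon k$ simultaneously.

Multiplying each rounded value by an independent uniform variable on $[1,1+\epsilon]$ gives the algorithm no further information. The resulting noise satisfies Eq. (2), Eq. (3) with $\delta=0$, and Eq. (4). Theorem 5 thus persists when both ordinal assumptions are imposed.

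The last theorem matches Theorem 4, up to a factor depending only on $\gamma$.

**Theorem 6.** *Let $t\le\Delta\le k$ be integers, and let $n\ge9k^{2+2/\gamma}$. For every algorithm using at most $n^{t/2}$ evaluations, there are a $\gamma$-weakly submodular $f$ and order-preserving additive noise with $\epsilon k/OPT=\Delta$ such that*
$$\mathbb E[f(X)]\le3\left(\frac t\Delta\right)^{1/\gamma-1}\cdot OPT.$$

## 7 Conclusion

We have studied weakly submodular subset selection when the noise offers no comparison margin. The assumption of PONSS alone then gives no improvement in order over the greedy algorithm. Order-preserving multiplicative noise gives the optimal polynomial-time ratio $\Theta((\epsilon k)^{\gamma-1})$ for fixed $\gamma<1$, and reaching it requires evaluating large subsets.

The constants are not optimized, and the algorithms have not been tested experimentally. The hardness results concern black-box access with $n$ polynomially larger than $k$, and the regression instances are badly conditioned. We leave open the optimal ratio for smaller $n$.

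## Supplementary Material: Detailed Proofs

**Proof of Theorem 1.** All set functions below vanish on $\emptyset$. For $X\ne\emptyset$, let
$$f_O(X)=\min\Big\{k,\ \frac{10t}\epsilon+|X\cap O|+\frac{|X|}k\Big\},$$
$$G_O(X)=\min\Big\{k,\ \frac{10t}\epsilon+\max\{t,|X\cap O|\}+\frac{|X|}k\Big\}.$$
The function $f_O$ is monotone and submodular, has $OPT=k$, and takes at most $k^2$ positive values. A feasible set disjoint from $O$ has value at most $11t/\epsilon$. The family $G_O$ satisfies the condition of Lemma 1 with $L=k^2$.

Let $\beta=(1+\epsilon)^{1/5}\ge1+\epsilon/10$, so that $f_O\le G_O\le\beta f_O$. Put $j(X)=\lfloor\log_\beta G_O(X)\rfloor$. For nonempty sets,
$$f_O(X)>f_O(Y)\ \Longrightarrow\ j(X)\ge j(Y)-1.\tag{11}$$

Let $p_X=4\delta r$ when $f_O(X)$ is the $r$-th smallest positive value of $f_O$. Thus $p_X\le4\delta k^2\le1$. An evaluation returns $\beta^{Z(X)+U}$, where $U$ is an independent uniform variable on $[0,1/4]$ and $Z(X)$ is drawn as follows.

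- With probability $p_X$, the draw is *exceptional*, and $Z(X)=j(X)+3$.
- Otherwise the draw is *ordinary*. Then $Z(X)=j(X)$ if $j(X)$ is even, and $Z(X)=j(X)\pm3/2$ with a fair sign if $j(X)$ is odd.

The exponent is within 5 of $\log_\beta f_O(X)$, so Eq. (2) holds.

To check Eq. (3), let $f_O(X)>f_O(Y)$. The case $Y=\emptyset$ is immediate. Otherwise, first condition on both draws being ordinary, and use Eq. (11).

- If $j(X)$ and $j(Y)$ have the same parity, then $j(X)\ge j(Y)$. The exponent of $X$ is distributed as a nonnegative shift of the atomless exponent of $Y$.
- If $j(X)$ is odd and $j(Y)$ is even, then $X$ wins whenever its sign is positive.
- If $j(X)$ is even and $j(Y)$ is odd, then $X$ wins whenever the sign of $Y$ is negative.

In each case, $X$ wins with probability at least $1/2$. Moreover, an exceptional draw for $X$ always beats an ordinary draw for $Y$. Hence
$$\Pr(F(X)>F(Y))\ge\frac{(1+p_X)(1-p_Y)}2\ge\frac{1+4\delta-16\delta^2k^4}2\ge\frac12+\delta.$$

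Finally, ordinary draws can be simulated from $G_O$. Couple the real run with a simulation that uses only ordinary draws. The two differ with probability at most $4\delta k^2Q$. Applying Lemma 1 to the simulation proves the theorem. $\square$

**Proof of Proposition 1.** Set $f_O(\emptyset)=F_O(\emptyset)=0$, and write $a=|X\cap O|$. For $0<|X|<2k$, let
$$f_O(X)=t/\epsilon+a,\qquad F_O(X)=t/\epsilon+\max\{t,a\}.\tag{12}$$
For $|X|\ge2k$, let $f_O(X)=(t+k)/\epsilon+a$ and $F_O(X)=(t+k)/\epsilon+k$.

Then $f_O$ is monotone, $f_O\le F_O\le(1+\epsilon)f_O$, and Eq. (4) holds. On sets of size less than $2k$, $f_O$ agrees with a submodular function, so $\gamma_{\min}=1$. Lemma 1 applies with $L=2k$. A feasible set disjoint from $O$ has value at most $t/\epsilon$, while $OPT\ge k$.

An algorithm that never evaluates a larger set behaves identically when Eq. (12) is used for all nonempty sets. In that instance $f_O$ is submodular, and the noise is still multiplicative and order-preserving. $\square$

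**Proof of Proposition 2.** By telescoping, a $\gamma$-weakly DR function satisfies both Eq. (1) and
$$\sum_{v\in X}\big(f(X)-f(X\setminus\{v\})\big)\le f(X)/\gamma.$$
If $|X|>k$, deleting the least valuable item twice therefore leaves a set $Z$ with $f(Z)\ge(1-c)f(X)$, where $c=\min\{1,2/(\gamma k)\}$. For $\tau=\gamma^2OPT/8$, we have $c\tau\le\gamma\,OPT/(4k)$. Thus Eq. (7) holds with $S=\emptyset$ and $t=1$. The rest of the proofs of Lemma 3 and Theorem 2 applies unchanged and gives the value $\tau/6$. $\square$

**Proof of Theorem 4.** Run Algorithm 2 with $\sigma=4\epsilon$ and $\ell=k$. If $|S_1|\le k$, output the last $S_j$ of size at most $k$. Otherwise, output a uniformly random $k$-subset of $S_1$.

Assume Eq. (5). The number $M=3t(64\Delta/(\gamma t))^{1/\gamma}$ satisfies Eq. (8), and $M\ge192\Delta\ge2t$.

If $M\le k$, let $j=\lfloor k/M\rfloor\ge k/(2M)$. Then $j\sigma\le4\Delta\cdot OPT/M\le OPT/2$. Lemmas 4 and 2(b) give $|S_j|\le k$ and $f(S_j)\ge4j\epsilon-3\epsilon\ge k\epsilon/(2M)$. The output contains $S_j$.

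If $M>k$, apply the same lemmas with $j=1$, using $\sigma\le OPT/2$. They give $s=|S_1|\le M$ and $f(S_1)\ge\epsilon$. If $s\le k$, the output has value at least $\epsilon$. Otherwise, reveal the random subset one item at a time. By Eq. (1), each item closes in expectation at least a $\gamma/s$ fraction of the gap to $f(S_1)$. The expected value is therefore at least
$$\big(1-(1-\gamma/s)^k\big)\epsilon\ge\frac{\gamma k\epsilon}{2M}.$$

In every case the expected value is at least $\gamma\Delta\cdot OPT/(2M)$. Eq. (5) holds with probability at least $3/4$, and substituting $M$ gives the stated bound. $\square$

**Proof of Lemma 6.** Represent the variables by vectors whose inner products are their covariances. For a unit vector $z$, the value $R^2_{z,X}$ is the squared length of its projection onto the span of $X$. Normalizing the other vectors does not change this value.

Consider a part $V_i$ with $r$ items. Let $x(u)=(1,u,\dots,u^{r-1})$, and assign its items the vectors $x(\alpha),x(2\alpha),\dots,x(r\alpha)$, where $\alpha>0$. Take any $s$ of these vectors. The Newton divided differences of $x$ at their nodes, of orders $0,\dots,s-1$, span the same space. As $\alpha\to0$, these differences converge to the first $s$ coordinate vectors. The limits are linearly independent, so the corresponding projections converge as well.

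Give $z$ the coordinates $\sqrt{g_i(j)-g_i(j-1)}$, $j=1,\dots,r$, in this space. The squared length of its projection then tends to $g_i(s)$. Place the two parts in orthogonal spaces, and add one coordinate to make $z$ a unit vector. The contributions of the parts add. Since there are finitely many subsets, a sufficiently small $\alpha$ works for all of them. $\square$

**Proof of Theorem 6.** Use the staircase with $N=0$, $q=\lceil k/\Delta\rceil$ and $m=\lfloor t(\Delta/t)^{1/\gamma}\rfloor$. These parameters satisfy $\Delta\le m$ and $\Delta\ge t^{1-\gamma}m^\gamma$. Define
$$f_O(X)=\min\{k,\ g(|X\setminus O|)+|X\cap O|\},\qquad F_O(X)=\Delta\lfloor f_O(X)/\Delta\rfloor.$$
Capping a monotone function preserves Eq. (1), because $\sum_v\min\{x_v,c\}\ge\min\{\sum_vx_v,c\}$ for nonnegative $x_v$ and $c$. Thus $f_O$ is $\gamma$-weakly submodular, with $OPT=k$. The noise is additive and order-preserving, with $\epsilon=\Delta$.

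Let $F_0(X)=\Delta\lfloor\min\{k,g(|X|)\}/\Delta\rfloor$. By Lemma 5(c), $F_O(X)=F_0(X)$ when $|X\cap O|\le t$. The same holds when $|X|\ge qm+k$, since both caps are then reached. As
$$qm+k\le3km/\Delta\le3k^{1/\gamma},$$
Lemma 1 applies with $L=3k^{1/\gamma}$.

By Lemma 5(b), a feasible set disjoint from $O$ has value at most $k\Delta/m\le2k(t/\Delta)^{1/\gamma-1}$. The remaining event has probability at most $2/\sqrt n\le(t/\Delta)^{1/\gamma-1}$, and on it the output has value at most $k$. Adding the two contributions proves the theorem. $\square$
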